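\documentclass[11pt,fleqn]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\def\Z{\mathbb{Z}}
\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\bc{\boldsymbol{c}}
\def\bi{\boldsymbol{i}}
\def\spr{\mathrm{spr}}
\def\cp{\mathrm{cp}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{Finiteness and two-point asymptotics of the potential matrix of a
nonnegative matrix of two-dimensional quasi-birth-and-death type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a nonnegative matrix of two-dimensional quasi-birth-and-death type
with finitely many phases, assumed irreducible on the open quadrant and on its
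union with either axis. Ozawa found the decay rates of its occupation and
hitting measures when the potential matrix is finite and two further conditions
on convergence domains hold. We remove both conditions and let the starting
level and the end level be arbitrary. We give a necessary and sufficient
condition for the potential matrix to be finite after finitely many levels are
deleted. Whenever it is finite, we determine all its entries up to a polynomial
factor. Except in a degenerate case, which corresponds to zero drift, we
determine them up to a constant factor, uniformly in both levels, and we deduce
the power-law exponents of the two measures in every discrete direction.

\smallskip
\textit{Keywords}: quasi-birth-and-death process, nonnegative matrix, potential
matrix, occupation measure, asymptotic decay rate, two-sided estimate
\end{abstract}

\section{Introduction}\label{sec:intro}

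We consider nonnegative matrices that are structured like the transition matrix
of a two-dimensional quasi-birth-and-death (2d-QBD) process but have arbitrary
row sums. Tail asymptotics of stationary 2d-QBD processes were obtained in
Ozawa \cite{Oz13,Oz22,Oz23}, Miyazawa \cite{Mi15} and Ozawa and Kobayashi
\cite{OK18}. Ozawa \cite{Oz25} carried them over to the occupation and hitting
measures of such a nonnegative matrix. Besides irreducibility and aperiodicity,
that paper assumes that the potential matrix is finite (Assumption 1.3 there)
and that certain convergence domains intersect (Assumptions 4.1 and 4.2). It
leaves open when finiteness holds and whether Assumption 4.2 is needed (Remarks
1.2 and 4.1). In this paper we show that neither intersection condition is
needed. We also estimate the whole potential matrix, of which the two measures
are essentially one row and one column.

We first describe the model and the results. Let $S_0$ be a finite set of
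\textit{phases}, and call the points of $\Z_+^2$ \textit{levels}. For
$\alpha\subset\{1,2\}$ and $v\in\{-1,0,1\}^2$, let $A^\alpha_v$ be a
nonnegative $S_0\times S_0$ matrix. Define $T=(T_{x,y};x,y\in\Z_+^2)$ by
\begin{equation}\label{eq:T}
T_{x,y}=A^{\alpha}_{y-x},\quad \alpha=\{i;\min(x_i,y_i)>0\},\quad
\mbox{if } y-x\in\{-1,0,1\}^2,
\end{equation}
and $T_{x,y}=O$ otherwise. This class contains that of \cite{Oz25}, where
$\alpha=\{i;x_i>0\}$, and it is closed under transposition. Let
$\N=\{1,2,\dots\}$, and call $\N e_i$ \textit{axis} $i$. Our only standing
hypothesis is Assumption 2.1 of \cite{Oz25} without aperiodicity.

\begin{assumption}\label{as:irr}
The restrictions of $T$ to the levels in $\N^2$, in $\N\times\Z_+$ and in
$\Z_+\times\N$ are irreducible.
\end{assumption}

The potential matrix of a nonnegative matrix $B$ is $\sum_{n\ge0}B^n$. For
$R\in\Z_+$, let $\Phi^R$ be the potential matrix of the restriction of $T$ to
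$V_R=\{x\in\Z_+^2;\max(x_1,x_2)>R\}$. The matrix $\hat\Phi$ of \cite{Oz25} is
$\Phi^0$. The occupation measure and the hitting measure are
\[
\hat\nu_y=\sum_{x\in V_0}T_{0,x}\hat\Phi_{x,y},\qquad
\hat g_x=\sum_{y\in V_0}\hat\Phi_{x,y}T_{y,0}.
\]

Extending the three matrices in Assumption \ref{as:irr} by translation gives the
induced matrices $T^{\{1,2\}}$ on $\Z^2$, $T^{\{1\}}$ on $\Z\times\Z_+$ and
$T^{\{2\}}$ on $\Z_+\times\Z$. Write $A_v=A_v^{\{1,2\}}$. For $\theta\in\R^2$
and $p\in\R$, put
\[
\chi(\theta)=\spr\Bigl(\sum_v e^{\theta\cdot v}A_v\Bigr),\qquad
\bar A^{\{1\}}(p)=\Bigl(\sum_m e^{pm}\,T^{\{1\}}_{(0,h),(m,h')};\ h,h'\in\Z_+\Bigr),
\]
and define $\bar A^{\{2\}}(p)$ symmetrically. With
$\cp(B)=\sup\{r\ge0;\sum_n r^nB^n<\infty\}$, let
\[
\Gamma=\{\theta\in\R^2;\chi(\theta)\le1\},\qquad
I_i=\{p\in\R;\cp(\bar A^{\{i\}}(p))\ge1\}.
\]
The set $\Gamma$ is empty, a single point (the \textit{degenerate} case), or a
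compact convex set with interior points (the \textit{nondegenerate} case). Let
$[\underline\theta_i,\bar\theta_i]$ be its $i$-th projection. The set $I_i$ is
empty or a subinterval $[a_i,b_i]$ of this projection.

Theorem \ref{th:finite} states that $\Phi^R$ is finite for some $R$ if and only
if the following condition holds.
\begin{itemize}
\item[(F)] $I_1$ and $I_2$ are nonempty, and either $\Gamma$ is a single point
or $\Gamma$ meets both of the sets $\{\theta_1<b_1,\ \theta_2>a_2\}$ and
$\{\theta_1>a_1,\ \theta_2<b_2\}$.
\end{itemize}
Next, let $\sigma(v)=\max_{\theta\in\Gamma}\theta\cdot v$ and
$\sigma_i(m)=\max(a_im,b_im)$, and define
\begin{align}
D_i(x,y)&=\max\{\theta'\cdot y-\theta\cdot x;\ \theta,\theta'\in\Gamma,\
\theta'_i\le p\le\theta_i\mbox{ for some }p\in I_i\},\label{eq:Di}\\
D(x,y)&=\min\{\sigma(y-x),\ D_1(x,y),\ D_2(x,y),\notag\\
&\hspace{18mm} D_1(x,0)+D_2(0,y),\ D_2(x,0)+D_1(0,y)\}.\label{eq:D}
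\end{align}
Theorem \ref{th:log} states that, whenever $\Phi^R$ is finite,
\begin{equation}\label{eq:log}
\bigl|\log[\Phi^R_{x,y}]_{j,j'}+D(x,y)\bigr|\le C\log(2+|x|+|y|),\qquad
x,y\in V_R,\ j,j'\in S_0.
\end{equation}
Keeping $x$ or $y$ fixed gives the decay rates of $\hat\nu$ and $\hat g$ as soon
as $\hat\Phi$ is finite (Theorem \ref{th:rate}). This includes an open set of
matrices for which the optimization problem that defines the rates in
\cite{Oz25} is infeasible (Remark \ref{re:example}).

In the nondegenerate case we prove more. Put $\br v=1+|v|$ and
\begin{equation}\label{eq:phi}
\varphi(x,y)=\frac{e^{-\sigma(y-x)}}{\br{y-x}^{1/2}}
\prod_{i=1,2}\min\Bigl\{1,\frac{(1+x_i)(1+y_i)}{\br{y-x}}\Bigr\}.
\end{equation}
Let $\gamma_i^+=0$ if $b_i<\bar\theta_i$. If $b_i=\bar\theta_i$, let
$\gamma_i^+=1/2$ when the potential matrix of $\bar A^{\{i\}}(b_i)$ is infinite
and $\gamma_i^+=3/2$ when it is finite. Define $\gamma_i^-$ in the same way from
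$a_i$ and $\underline\theta_i$. For $s,s'\in\N$, put
\begin{equation}\label{eq:k}
k_i(s,s')=e^{-\sigma_i(s'-s)}\times
\begin{cases}
\br{s'-s}^{-\gamma_i^+},& a_i<b_i,\ s\le s',\\
\br{s'-s}^{-\gamma_i^-},& a_i<b_i,\ s>s',\\
\min(s,s'),& a_i=b_i.
\end{cases}
\end{equation}
Regard $\varphi$ and $k_i$ as matrices indexed by $V_0$, where $k_i$ has the
entry $k_i(s,s')$ at $(se_i,s'e_i)$ and is zero elsewhere. Write $i'=3-i$. Our
main result, Theorem \ref{th:sharp}, states that if $\Gamma$ has interior points
and $\Phi^R$ is finite, then
\begin{equation}\label{eq:sharp}
\Phi^R_{x,y}\asymp\Psi(x,y),\qquad
\Psi=\varphi+\sum_{i=1,2}\bigl(\varphi k_i\varphi+\varphi k_i\varphi k_{i'}\varphi
+\varphi k_i\varphi k_{i'}\varphi k_i\varphi\bigr),
\end{equation}
uniformly in $x,y\in V_R$. From it we obtain the power-law factors of $\hat\nu$
and $\hat g$ (Theorem \ref{th:power}). In particular, the integer
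$l\in\{0,1,3,5,\dots\}$ left undetermined in Theorem 4.5 of \cite{Oz25} is
identified, and it is at most $3$.

For a single phase, Kobayashi and Miyazawa \cite{KM} classified exact stationary
tails. Ignatiouk-Robert \cite{IR23} and Ignatiouk-Robert, Kourkova and Raschel
\cite{IKR} obtained exact asymptotics of Green functions. These works concern
stochastic or substochastic matrices, with only one level tending to infinity.
They prove convergence to limiting constants, which we do not address. Several
features of our formulas are known from the stochastic setting. Piecewise linear
optimal paths appear in Borovkov and Mogul'skii \cite{BM}, and the exponents
$0$, $1/2$, $3/2$ along a boundary in Foley and McDonald \cite{FM}. The relation
between closed paths and finiteness outside a finite set appears in
Ignatiouk-Robert \cite{IR06}. In place of the compensation equations of
\cite{Oz25}, we use decompositions of paths in which all terms are nonnegative.
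The main step is to bound the paths that change axis many times by those that do
so at most twice.

The paper proceeds as follows. Section \ref{sec:pre} collects basic tools.
Section \ref{sec:induced} estimates the paths that avoid one or both axes.
Section \ref{sec:main} proves the three theorems on $\Phi^R$, and Section
\ref{sec:measures} applies them to the two measures. Section \ref{sec:end}
indicates what remains open.

\medskip
\textit{Notation.} The letters $c,C,\delta$ denote positive constants that may
change from line to line. They do not depend on the levels or phases under
consideration. We write $f\asymp g$ for $cg\le f\le Cg$. A comparison of a block
with a scalar refers to every entry of the block. A \textit{state} is a pair of
a level and a phase. The \textit{weight} of a path of states is the product of
the matrix entries along it, so that an entry of a potential matrix is a total
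weight of paths.

\section{Preliminaries}\label{sec:pre}

\subsection{Potential matrices}

The transpose $T^\top$ is of the form \eqref{eq:T}, with blocks
$(A^\alpha_{-v})^\top$. Passing to it replaces $\Gamma$ and $I_i$ by $-\Gamma$
and $-I_i$, exchanges $\gamma_i^+$ and $\gamma_i^-$, transposes $\varphi$ and
$k_i$, and preserves (F). We use this duality and the exchange of the two
coordinates freely.

Replacing $T$ by $(\mathrm{Id}+T)/2$ doubles all potential matrices. It does not
change $\Gamma$, $I_i$ or $\gamma_i^\pm$, because an irreducible $B$ has
$\cp(B)\ge1$ if and only if $Bf\le f$ for some positive vector $f$
\cite[Chapter 6]{Se}. Hence we may and do assume that $T$ has a positive
diagonal.

\begin{lemma}\label{le:harnack}
Let $\Phi$ be the potential matrix of the restriction of $T$, or of an induced
matrix, to a set $V$ with $V+\Z_+^2\subset V$. In the case of $T$, assume
$0\notin V$. Any two states whose levels lie in $V$ at sup-distance at most $1$
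are joined in $V$ by a path of length at most $C$ and weight at least $c$. Hence
an entry of $\Phi_{x,y}$ changes by at most a factor $C$ if the phases are
changed or if $x$ or $y$ is moved by one step. The constants do not depend on
$V$.
\end{lemma}
\begin{proof}
For $x\in V$, the restriction to $x+\Z_+^2$ is a translate of one of the three
matrices in Assumption \ref{as:irr}. Go from $x$ to the coordinatewise maximum
of $x$ and $x'$ inside $x+\Z_+^2$, and then to $x'$ inside $x'+\Z_+^2$. Up to
translation, finitely many paths suffice. For the second assertion, attach such
a path at either end of the paths counted by $\Phi$.
\end{proof}

The functions $\varphi$, $k_i$ and $\Psi$ also change by bounded factors under
unit shifts of their arguments. Splitting a path at its first visit to a state
$\mathsf z$ shows that any finite potential matrix satisfies
\begin{equation}\label{eq:triangle}
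\Phi(\mathsf x,\mathsf z)\,\Phi(\mathsf z,\mathsf y)\le
\Phi(\mathsf z,\mathsf z)\,\Phi(\mathsf x,\mathsf y).
\end{equation}

\begin{lemma}\label{le:box}
If $\Phi^R$ is finite and $R'>R$, then $\Phi^R_{x,y}\asymp\Phi^{R'}_{x,y}$ for
$x,y\in V_{R'}$.
\end{lemma}
\begin{proof}
Fix $o\in V_{R'}$. Split the paths that visit the finite set $V_R\setminus
V_{R'}$ at their first and last visits to it. By Lemma \ref{le:harnack}, their
weight is at most $C\Phi^{R'}_{x,o}\Phi^{R'}_{o,y}$. Now use
\eqref{eq:triangle}.
\end{proof}

By the two lemmas, it suffices to prove \eqref{eq:log} and \eqref{eq:sharp} for
all large $R$ and for $x,y$ in $Q_R=\{R+1,R+2,\dots\}^2$.

\subsection{The regions $\Gamma$, $I_1$ and $I_2$}

Let $A^{(m)}_v$ be the $(0,v)$-block of $(T^{\{1,2\}})^m$, and let
$\mu(\theta)=\nabla\log\chi(\theta)$. We need the local limit theorem in the
following standard form.

\begin{lemma}\label{le:llt}
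The Hessian of $\log\chi$ is positive definite. Uniformly for $\theta$ in a
compact set,
\[
A^{(m)}_v\le Cm^{-1}\chi(\theta)^me^{-\theta\cdot v},\qquad m\ge1.
\]
For each $K$, the reverse inequality holds with another constant when $m$ is
large and $|v-m\mu(\theta)|\le K\sqrt m$.
\end{lemma}
\begin{proof}
Conjugate the blocks $e^{\theta\cdot v}A_v/\chi(\theta)$ by the right
Perron--Frobenius vector of their sum. The result is a Markov additive kernel
with mean $\mu(\theta)$, whose asymptotic covariance is the Hessian of
$\log\chi$. Let $\hat P(t)$, $t\in[-\pi,\pi]^2$, be its Fourier transform. By
irreducibility and the positive diagonal, $A^{(m_0)}_v$ is positive for some
$m_0$ and $v=0,e_1,e_2$. Therefore $\|\hat P(t)^{m_0}\|_\infty\le e^{-c|t|^2}$.
This gives positive definiteness and, by Fourier inversion, the upper bound.
Analytic perturbation of the simple eigenvalue $1$ of $\hat P(0)$ shows that
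$e^{-\mathrm i\sqrt m\,\mu\cdot t}\hat P(t/\sqrt m)^m$ converges to the Gaussian
characteristic function times the positive eigenprojection. The convergence is
locally uniform in $(\theta,t)$. Dominated convergence in the inversion formula
gives the lower bound.
\end{proof}

Every state leads to all its translates, so $\chi(\theta)\to\infty$ as
$|\theta|\to\infty$. This gives the three possibilities for $\Gamma$. In the
nondegenerate case, $\partial\Gamma$ is smooth with positive curvature. In
particular, the top, bottom, leftmost and rightmost points of $\Gamma$ are
distinct. The radius of curvature lies between two positive constants, so
$\sigma-c|\cdot|$ and $C|\cdot|-\sigma$ are convex and positively homogeneous.
Hence
\begin{equation}\label{eq:excess}
E(v,w):=\sigma(v)+\sigma(w)-\sigma(v+w)\asymp|v|+|w|-|v+w|
\asymp\min(|v|,|w|)\,\angle(v,w)^2.
\end{equation}
Let $w$ tend to infinity along the outer normal $\mathbf n$ at
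$\zeta\in\partial\Gamma$. This gives
\begin{equation}\label{eq:normal}
\sigma(v)-\zeta\cdot v\asymp|v|\,\angle(v,\mathbf n)^2.
\end{equation}

\begin{lemma}\label{le:I}
The set $I_i$ lies in the $i$-th projection of $\Gamma$. If some $\Phi^R$ is
finite, then $I_i\ne\emptyset$.
\end{lemma}
\begin{proof}
We use Lemma 2.6 of \cite{Oz21} (arXiv numbering). It concerns an irreducible
nonnegative block tridiagonal matrix $B$ on a half-line, with constant blocks
$B_{-1},B_0,B_1$ of countable dimension that have finitely many positive entries
in each row and column. It states that
$\cp(B)=\sup_t\cp(e^{-t}B_{-1}+B_0+e^tB_1)$. In our applications the supremum is
attained, since the function of $t$ is continuous and vanishes at $\pm\infty$.
For the first assertion, let $B$ be $\bar A^{\{i\}}(p)$ without its boundary
level. For the second, let $B$ be the restriction of $T$ to $\{x_i>R\}$.
\end{proof}

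\section{Potential matrices of the induced matrices}\label{sec:induced}

In this section we assume the nondegenerate case.

\subsection{Paths avoiding both axes}

We begin with a two-sided form of the estimate of Ney and Spitzer \cite{NS}.

\begin{lemma}\label{le:free}
For $\beta=0,1$, we have
$\sum_{m\ge1}m^{-\beta}A^{(m)}_v\asymp\br v^{-\beta-1/2}e^{-\sigma(v)}$.
\end{lemma}
\begin{proof}
The sums are positive, and they are finite because $\min\chi<1$. So let $|v|$ be
large. Take $\theta\in\partial\Gamma$ with $\theta\cdot v=\sigma(v)$. Then
$v=\tau\mu(\theta)$ with $\tau\asymp|v|$. Only $m\ge|v|/2$ contribute. Apply
Lemma \ref{le:llt} at $\theta+\varepsilon(v-m\mu(\theta))/m$, with a small fixed
$\varepsilon$. By Taylor's formula,
$A^{(m)}_v\le Cm^{-1}e^{-\sigma(v)-c(m-\tau)^2/m}$, and summation gives the
upper bound. The terms with $|m-\tau|\le\sqrt\tau$ give the lower bound.
\end{proof}

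Let $\Phi^+$ and $\Phi^\circ$ be the potential matrices of $T^{\{1,2\}}$
restricted to $\Z\times\N$ and to $\N^2$. Let $\varphi^+$ be \eqref{eq:phi}
without the factor $i=1$. We call the second coordinate the \textit{height}.

\begin{proposition}\label{pr:interior}
We have $\Phi^+_{x,y}\asymp\varphi^+(x,y)$ and
$\Phi^\circ_{x,y}\asymp\varphi(x,y)$.
\end{proposition}
\begin{proof}
\textit{Step 1: first passage.} For $v=(l,-h)$ with $h\ge1$, let $F_v$ be the
block of weights of the paths from $0$ to $v$ that reach height $-h$ only at
their last step. The cycle lemma \cite{DM} states that a sequence of $m$ numbers
in $\{-1,0,1\}$ with sum $-h$ has exactly $h$ cyclic shifts whose partial sums
reach $-h$ only at the end. The trace of a product is invariant under cyclic
shifts, so
\[
\operatorname{tr}F_v=\sum_{m\ge1}\frac hm\operatorname{tr}A^{(m)}_v
\asymp h\br v^{-3/2}e^{-\sigma(v)}.
\]
On the other hand, $F_v=\sum_{d}\Phi^+_{(0,h),(l-d,1)}A_{(d,-1)}$. By Lemma
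\ref{le:harnack}, the trace of $F_v$, each of its row sums and each entry of
$\Phi^+_{(0,h),(l,1)}$ are comparable. This proves $\Phi^+\asymp\varphi^+$ when
$y_2=1$ and, by duality, when $x_2=1$.

\textit{Step 2: paths that visit height $1$.} By duality we may assume
$h:=x_2\le h':=y_2$. Put $r=\br{y-x}$. Let $M_{x,y}$ be the part of
$\Phi^+_{x,y}$ due to paths that visit height $1$. We claim that
\begin{equation}\label{eq:M}
M_{x,y}\le Ch'r^{-3/2}e^{-\sigma(y-x)},\quad\mbox{with $\asymp$ if $hh'\le r$.}
\end{equation}
For $h=1$ this is Step 1. For $h\ge2$, split at the first visit to height $1$:
\[
e^{\sigma(y-x)}M_{x,y}\asymp\sum_{v+w=y-x,\ v_2=1-h}
\frac{h}{|v|^{3/2}}\,\frac{h'}{|w|^{3/2}}\,e^{-E(v,w)}.
\]
Since $v$ points downward and $w$ upward, $\angle(v,w)$ is at least
$(h-1)/|v|$ and at least $(h'-1)/|w|$. By \eqref{eq:excess}, the terms with
$|v|\le|w|$ sum to at most
\[
Ch'r^{-3/2}\sum_{l\ge1}h\,l^{-3/2}e^{-ch^2/l}\le Ch'r^{-3/2}.
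\]
In the same way the other terms sum to at most $Chr^{-3/2}$.

Now let $hh'\le r$. If $h<10$, the lower bound follows from Step 1 by prefixing
a bounded path to height $1$. If $h\ge10$, then $|y_1-x_1|\ge r/2$. Keep the
terms in which $v_1$ has the sign of $y_1-x_1$ and $h^2/8\le|v_1|\le h^2/4$. For
them $w_1$ has the same sign and $|w_1|\ge r/4$. Thus
$\angle(v,w)\le8/h+4h'/r\le12/h$ and $E(v,w)\le C$. There are at least $ch^2$
such terms, each at least $ch^{-2}h'r^{-3/2}$. This proves \eqref{eq:M}.

\textit{Step 3: the half-plane.} Classifying paths by their minimum height gives
$\Phi^+_{x,y}=\sum_{l=0}^{h-1}M_{x-le_2,y-le_2}$. By \eqref{eq:M}, the assertion
holds if $hh'\le r$. If $hh'>r$, the upper bound follows from Lemma
\ref{le:free}. For the lower bound, move $x$ and $y$ down together until the
product of their heights first becomes at most $r$. This happens at the latest
when $x$ reaches height $1$, and the product then exceeds $r/4$. The move does
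not increase $\Phi^+_{x,y}$.

\textit{Step 4: the quadrant.} By symmetry, let $v=y-x$ satisfy $v_1\ge|v_2|$.
Then $\varphi\asymp\varphi^+$, which gives the upper bound. For $z=(0,t)$ we
have $(z-x)\cdot v\le|z-x||v|/\sqrt2$, so $|y-z|\ge|v|-|z-x|/\sqrt2$. Hence
$E(z-x,y-z)\ge c|z-x|$. The non-exponential factor of $\varphi^+(z,y)$ is at
most $C\br{z-x}^3$ times that of $\varphi^+(x,y)$. Therefore
\[
\Phi^+_{x,y}-\Phi^\circ_{x,y}\le C\sum_{z\in\N e_2}\varphi^+(x,z)\varphi^+(z,y)
\le Ce^{-cx_1}\varphi^+(x,y).
\]
This gives the lower bound for large $x_1$. Lemma \ref{le:harnack} extends it to
all $x_1$.
\end{proof}

In particular, we will use
\begin{equation}\label{eq:cross}
\varphi(se_i,te_{i'})\asymp st\,(s+t)^{-5/2}e^{-\sigma(te_{i'}-se_i)},
\qquad s,t\in\N.
\end{equation}

\subsection{Paths avoiding one axis}

We treat axis $1$. Fix a phase $j_0$, and call the states $((m,0),j_0)$ of
$T^{\{1\}}$ \textit{marked}. Let $u(m)$ be the weight of the paths of positive
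length from $((0,0),j_0)$ to $((m,0),j_0)$ with no marked state in between. Then
$\hat u(p)=\sum_mu(m)e^{pm}$ is the first-return weight of one state for
$\bar A^{\{1\}}(p)$. Hence $I_1=\{p;\hat u(p)\le1\}$, which is closed and
convex, and the potential matrix of $\bar A^{\{1\}}(p)$ is finite if and only if
$\hat u(p)<1$. We write $\hat u_\lambda$ for the function $\hat u$ of
$e^\lambda T$.

\begin{lemma}\label{le:u}
Assume $I_1=[a_1,b_1]\ne\emptyset$.
\begin{itemize}
\item[(i)] $\hat u$ is finite and continuous on a neighbourhood of $I_1$ in
$[\underline\theta_1,\bar\theta_1]$, and $\hat u<1$ on $(a_1,b_1)$. If
$b_1<\bar\theta_1$, then $\hat u(b_1)=1$.
\item[(ii)] $a_1<\bar\theta_1$ and $b_1>\underline\theta_1$.
\item[(iii)] If $p\in I_1\cap(\underline\theta_1,\bar\theta_1)$, then
$\hat u_\lambda(p)\to\hat u(p)$ as $\lambda\downarrow0$.
\item[(iv)] There are $\theta,\theta'\in\Gamma$ with $\theta_1<b_1=\theta_1'$
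and $\theta_2>\theta_2'$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $U(m)$ be the block of weights of the paths of positive length from $(0,0)$
to $(m,0)$ with positive height in between. Proposition \ref{pr:interior} gives
\begin{equation}\label{eq:U}
U(m)\le C\br m^{-3/2}e^{-\sigma(me_1)},\qquad
u(m)\ge c\br m^{-3/2}e^{-\sigma(me_1)}.
\end{equation}
For the second bound, use a fixed path from a marked state to height $1$, then
any path at positive height, and then a fixed path to a marked state. By
irreducibility, the fixed paths can be chosen with no other marked state.

Thus $\hat U(p)=\sum_mU(m)e^{pm}$ is finite, irreducible and continuous on
$[\underline\theta_1,\bar\theta_1]$. Let $\hat U'(p)$ be its restriction to
$S_0\setminus\{j_0\}$. The number $\hat u(p)$ is the first-return weight of
$j_0$ for $\hat U(p)$. It is finite exactly when $\spr(\hat U'(p))<1$, and it is
then a continuous function of the matrix $\hat U(p)$. Together with the strict
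convexity of $\hat u$, this proves (i).

If $\bar\theta_1\in I_1$, then by \eqref{eq:U} the left derivative of $\hat u$
at $\bar\theta_1$ is $+\infty$. Hence $a_1<\bar\theta_1$, and (ii) follows by
duality. In (iii), $p$ lies in the projection of the set $\Gamma$ of
$e^\lambda T$ for small $\lambda>0$. So $\hat U(p)$ stays finite, and it is
continuous as $\lambda\downarrow0$ by dominated convergence. In (iv), let
$\theta'$ be the lowest point of $\Gamma$ with first coordinate $b_1$. If
$b_1=\bar\theta_1$, let $\theta$ be the top point of $\Gamma$. Otherwise take
$\theta$ slightly to the left of the midpoint of the vertical chord through
$\theta'$.
\end{proof}

\begin{proposition}\label{pr:axis}
Assume $I_1\ne\emptyset$. The $(se_1,s'e_1)$-block of the potential matrix of
$T$ restricted to $\N\times\Z_+$ is $\asymp k_1(s,s')$.
\end{proposition}
\begin{proof}
Write $a,b,\gamma$ for $a_1,b_1,\gamma_1^+$. By Lemma \ref{le:harnack} we may
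take both phases equal to $j_0$. We \textit{tilt} a weight by multiplying it by
$e^{bm}$, where $m$ is the horizontal displacement, and we indicate this by a
tilde. Let $g=\sum_{n\ge0}u^{*n}$, which is the potential of $T^{\{1\}}$ between
marked states.

\textit{Step 1: if $a<b$, then $\tilde g(m)\asymp\br m^{-\gamma}$ for $m\ge0$.}
The function $g$ is positive, and it is finite by Lemma \ref{le:u}(i). So only
large $m$ matter. If $\gamma=0$, then $\tilde u$ is a probability distribution
with full support and mean $\hat u'(b)\in(0,\infty)$. The renewal theorem
\cite[Section 24]{Sp} gives $\tilde g(m)\to1/\hat u'(b)$.

Let $b=\bar\theta_1$. Suppose that nonnegative square matrices $f(m)$ satisfy
$f(m)\le C\br m^{-3/2}$ and $\spr(\sum_mf(m))<\rho<1$. Among $n$ increments with
sum $m$, one has modulus at least $|m|/n$. Hence
$f^{*n}(m)\le Cn^{5/2}\rho^n\br m^{-3/2}$, and
$\sum_nf^{*n}(m)\le C\br m^{-3/2}$. Apply this to the restriction of $\tilde U$
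to $S_0\setminus\{j_0\}$. With \eqref{eq:U}, we get
$\tilde u(m)\le C\br m^{-3/2}$ for all $m$, with $\asymp$ for $m\ge0$. If
$\gamma=3/2$, a second application, to $\tilde u$, finishes the step.

If $\gamma=1/2$, then $\tilde u$ is a probability distribution, and we use a
single-big-jump argument as in Doney \cite{Do}. Let $X_1,X_2,\dots$ be
independent with law $\tilde u$ and partial sums $Z_n$. Its characteristic
function $\psi$ satisfies
$1-|\psi(t)|^2\ge\tilde u(0)\sum_m\tilde u(m)(1-\cos mt)\ge c|t|^{1/2}$ on
$[-\pi,\pi]$. Fourier inversion, and Markov's inequality for
$\sum_l\min(|X_l|,t)$, give
\[
\sup_m\P(Z_n=m)\le Cn^{-2},\qquad
\P(|X_1|+\dots+|X_n|\ge t)\le Cnt^{-1/2}.
\]
The terms $n\ge\sqrt m$ therefore contribute at most $Cm^{-1/2}$ to
$\tilde g(m)=\sum_n\P(Z_n=m)$.

Let $n<\sqrt m$. The probability that $Z_n=m$ and some $|X_l|\ge m/8$ is at most
$Cnm^{-3/2}$. Suppose instead that $Z_n=m$ and all $|X_l|<m/8$. Then in one half
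of the sequence the moduli sum to at least $m/2$. That half contains two
successive blocks in each of which the moduli sum to at least $m/8$. By the
strong Markov property, this has probability at most $Cn^2/m$. The other half
has the required sum with conditional probability at most $Cn^{-2}$. Thus
$\P(Z_n=m)\le C(nm^{-3/2}+m^{-1})$, and summation gives the upper bound.

For $n\le\varepsilon\sqrt m$ with $\varepsilon$ small, the $n$ disjoint events
$\{Z_n=m,\ \sum_{l\ne l_0}|X_l|<m/2\}$, $1\le l_0\le n$, each have probability
at least $cm^{-3/2}$. Summation over these $n$ gives the lower bound.

\textit{Step 2: the case $a<b$.} By Step 1 and its dual,
$g(s'-s)\asymp k_1(s,s')$. This gives the upper bound. It also shows that
$\tilde g(m)$ decays exponentially as $m\to-\infty$.

For the lower bound we may assume $s\le s'$, by duality. Consider a path of
$T^{\{1\}}$ from $se_1$ to $s'e_1$ that meets the line $\{z_1=0\}$. Let $le_1$
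be its last level of height $0$ before the first meeting, so that $l\ge1$. Let
$l'e_1$ be its next level of height $0$. With $\theta,\theta'$ from Lemma
\ref{le:u}(iv), the tilted weight of the pieces between these two levels is at
most
\begin{align*}
Ce^{b(l'-l)}\sum_{t\ge0}\varphi^+(le_1,te_2)\,\varphi^+(te_2,l'e_1)
&\le C\sum_{t\ge0}e^{-(b-\theta_1)l-(\theta_2-\theta_2')t}(1+t)\br{l'}^{-3/2}\\
&\le Ce^{-\delta l}\br{l'}^{-3/2}.
\end{align*}
So the tilted weight of all such paths is at most
\[
C\sum_{l\ge1}\tilde g(l-s)e^{-\delta l}\cdot
\sum_{l'\in\Z}\br{l'}^{-3/2}\,\tilde g(s'-l').
\]
The first sum tends to $0$ as $s\to\infty$. The second is at most
$C\br{s'}^{-\gamma}\le C\tilde g(s'-s)$, because
\begin{equation}\label{eq:conv}
\sum_{l\in\Z}\br l^{-3/2}\br{m-l}^{-\gamma}\le C\br m^{-\gamma},\qquad
\gamma\in\{0,1/2,3/2\}.
\end{equation}
This proves the lower bound for large $s$, and Lemma \ref{le:harnack} gives it
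for all $s$.

\textit{Step 3: the case $a=b$.} By Lemma \ref{le:u}, $b$ lies in
$(\underline\theta_1,\bar\theta_1)$, $\hat u(b)=1$ and $\hat u'(b)=0$. So
$\tilde u$ is a distribution with full support, mean zero and finite variance.
By \cite[Sections 18 and 19]{Sp}, the Green function of such a walk killed on
leaving $\N$ equals $\sum_{l=1}^{\min(s,s')}r_-(s-l)r_+(s'-l)$. Here $r_\pm$ are
constant multiples of the ladder renewal sequences; they are positive and have
positive finite limits. This Green function is therefore $\asymp\min(s,s')$,
which gives the upper bound.

For $s,s'>L$, the paths whose marked states all have first coordinate greater
than $L$ have tilted weight at least $c\min(s-L,s'-L)$, with $c$ independent of
$L$. If such a path meets $\{z_1=0\}$, it takes at least $l+l'$ steps between
two successive marked states at some $l,l'>L$. By Lemma \ref{le:u}(iii), these
paths have tilted weight at most $C\sum_{l,l'>L}ll'e^{-\lambda(l+l')}$ for some
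$\lambda>0$. This is less than $c/2$ for a large fixed $L$. Lemma
\ref{le:harnack} completes the proof.
\end{proof}

\section{Asymptotics of the potential matrix}\label{sec:main}

\subsection{Paths visiting both axes}

In this subsection we assume the nondegenerate case and $I_1,I_2\ne\emptyset$.
List the axes visited by a path in their order, and merge consecutive
repetitions. We call the resulting alternating sequence $\bi=(i_1,\dots,i_N)$
the \textit{word} of the path. Put
$W_{\bi}=\varphi k_{i_1}\varphi\cdots k_{i_N}\varphi$, with
$W_\emptyset=\varphi$. Then $\Psi$ is the sum of $W_{\bi}$ over the words of
length at most three.

\begin{lemma}\label{le:word}
Fix $R$ and $\bi$. For $x,y\in Q_R$, the weight of the paths in $V_R$ from $x$
to $y$ with word $\bi$ is $\asymp W_{\bi}(x,y)$, where both sides may be
infinite. The constant in the upper bound does not depend on $R$.
\end{lemma}
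\begin{proof}
Cut the path at the first and the last axis visit belonging to each letter. The
piece belonging to a letter $i$ avoids axis $i'$, and such pieces have weight at
most $Ck_i$ by Proposition \ref{pr:axis}. The connecting pieces have all their
intermediate levels in $\N^2$, and they have weight at most $C\varphi$ by
Proposition \ref{pr:interior}.

For the lower bound, keep only cut points $se_i$ with $s\ge R+2$. This changes
$W_{\bi}$ by a bounded factor. Confine the piece for a letter $i$ to
$\{z_i>R\}$. By translation, every entry of its block is at least $ck_i$. By
translation and Lemma \ref{le:harnack}, the potential matrix on $\N^2\cap V_R$
is at least $c\varphi$. Each of these cut levels has a phase with a step into
$\N^2\cap V_R$ and a phase with a step from it. So a connecting piece, summed
over the phases at its ends on the axes, has weight at least $c\varphi$.
Different choices of the pieces give different paths.
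\end{proof}

We call axis $i$ \textit{dominant} if
\begin{equation}\label{eq:dominant}
\mbox{some $\theta\in\Gamma$ satisfies $\theta_i\ge b_i$ and
$\theta_{i'}<b_{i'}$.}
\end{equation}

\begin{lemma}\label{le:dominant}
At least one axis is dominant. If \textup{(F)} holds and axis $1$ is dominant,
there are $q_2\in I_2$ and $\theta,\theta'\in\Gamma$ such that
\begin{equation}\label{eq:q}
\theta_1<b_1\le\theta_1',\qquad\theta_2'<q_2<\theta_2,\qquad
\mbox{and $\theta_1'>b_1$ if $b_1<\bar\theta_1$.}
\end{equation}
\end{lemma}
\begin{proof}
If no axis is dominant, then
$\Gamma\cap\{\theta_1\ge b_1\}=\Gamma\cap\{\theta_2\ge b_2\}$. This set contains
the top point of $\Gamma$, so $b_1<\bar\theta_1$. Since also
$b_1>\underline\theta_1$, some interior point of $\Gamma$ has first coordinate
$b_1$. Moving it slightly to the left gives a point of the second set that is
not in the first, a contradiction.

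Let $\underline q=\min\{\theta_2;\theta\in\Gamma,\theta_1\ge b_1\}$ and
$\bar q=\sup\{\theta_2;\theta\in\Gamma,\theta_1<b_1\}$. We have
$\underline q<b_2$ by dominance, $\bar q>a_2$ by (F), and
$\underline q<\bar q$ by Lemma \ref{le:u}(iv). Choose
$q_2\in I_2\cap(\underline q,\bar q)$, and then $\theta$ and $\theta'$. For the
last condition, move $\theta'$ slightly towards the rightmost point of $\Gamma$.
\end{proof}

The next proposition shows that visits to the other axis cost only a constant
factor when a path moves outward along a dominant axis.

\begin{proposition}\label{pr:dominant}
Assume \textup{(F)} and let axis $i$ be dominant. For all large $R$, the matrix
$\Phi^R$ is finite and $\Phi^R_{se_i,s'e_i}\le Ck_i(s,s')$ for $R<s\le s'$.
\end{proposition}
\begin{proof}
Let $i=1$, and tilt by $b_1$ as before. Let $L(s,s')$ be the weight of the paths
in $V_R$ from $se_1$ to $s'e_1$ that visit axis $2$ but not axis $1$ in between.
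As in Lemma \ref{le:word}, $L\le C\varphi k_2\varphi$. By \eqref{eq:q} and
\eqref{eq:cross},
\begin{align*}
&e^{-b_1s}\varphi(se_1,te_2)e^{q_2t}\le e^{-\delta(s+t)},\qquad
e^{q_2(t'-t)}k_2(t,t')\le t,\\
&e^{-q_2t'}\varphi(t'e_2,s'e_1)e^{b_1s'}\le Ct'e^{-\delta t'}\omega(s'),\qquad
\mbox{where }\omega(s)=s^{-3/2}e^{-(\theta_1'-b_1)s}.
\end{align*}
Hence $\tilde L(s,s')\le Ce^{-\delta s}\omega(s')$, with $C$ independent of $R$.

On axis $1$ we have $\Phi^R=\sum_{n\ge0}K(LK)^n$, where $K\le Ck_1$ counts the
paths in $V_R$ that avoid axis $2$. Since $\tilde k_1(l,l')\le\min(l,l')$,
\[
\sum_{l,l'>R}\omega(l)\,\tilde k_1(l,l')\,e^{-\delta l'}\to0\quad(R\to\infty),
\qquad\sup_s\sum_{l}\tilde k_1(s,l)e^{-\delta l}<\infty.
\]
So for large $R$ the series converges geometrically, and
\[
e^{b_1(s'-s)}\Phi^R_{se_1,s'e_1}\le
C\tilde k_1(s,s')+C\sum_l\omega(l)\tilde k_1(l,s').
\]
If $a_1<b_1$, the last sum is at most $C\br{s'}^{-\gamma_1^+}$ by
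\eqref{eq:conv}. If $a_1=b_1$, then $b_1<\bar\theta_1$, so $\omega$ decays
exponentially and the sum is bounded. In both cases it is at most
$C\tilde k_1(s,s')$ for $s\le s'$. All entries of $\Phi^R$ are then finite by
Lemma \ref{le:harnack}.
\end{proof}

\subsection{The degenerate case}

\begin{proposition}\label{pr:degenerate}
Assume $\Gamma=\{\theta^0\}$ and $I_1,I_2\ne\emptyset$. For all large $R$ and
$x,y\in Q_R$, with $n=2+|x|+|y|$,
\[
n^{-C}\le e^{\theta^0\cdot(y-x)}\Phi^R_{x,y}\le n^C.
\]
\end{proposition}
\begin{proof}
Conjugate $T$ by $e^{\theta^0\cdot x}$ times the Perron--Frobenius vector at
$\theta^0$. We may then assume that $\theta^0=0$ and that $T^{\{1,2\}}$ is a
Markov chain with zero drift. By Lemma \ref{le:I}, $I_1=I_2=\{0\}$.

\textit{Lower bound.} Fix a small $\varepsilon>0$. Let $d$ be large, let
$m=\lceil(\varepsilon d)^2\rceil$, and take two states with levels within
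$3\varepsilon d$ of a point $z$. By Lemma \ref{le:llt}, the chain goes from one
to the other in $m$ steps with probability at least $2c/m$, where $c$ does not
depend on $\varepsilon$. The level process is a martingale with bounded
increments plus a bounded term, and so is its time reversal. Apply Doob's
inequality to one half of the path and the upper bound of Lemma \ref{le:llt} to
the other half. It follows that the paths leaving the disc of radius $d/2$ about
$z$ contribute at most $C\varepsilon^2/m$. For small $\varepsilon$, the paths
that stay in the disc thus have probability at least $c/m$.

Let $x,y\in\N^2$. After attaching bounded paths, we may assume that their
coordinates are large. Along the polygon with vertices $x$, $x+(n,n)$,
$y+(n,n)$, $y$, choose points $z_0=x,\dots,z_N=y$ with $N\le C\log n$ and
$|z_{l+1}-z_l|\le\varepsilon d_l$. Here $d_l$ is the smaller coordinate of
$z_l$. Apply the preceding estimate to each link, and sum over the intermediate
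levels within $\varepsilon d_l$ of $z_l$. Each link but the last costs a
constant factor. We obtain a family of paths in $\N^2$ from $x$ to $y$, with any
prescribed end phases, of a common length at most $Cn^3$ and of total
probability at least $n^{-C}$. For fixed $\delta>0$, the sum of $e^{-\delta|z|}$
over the levels $z$ of any such path is at most $C\log n$, since each link
contributes a bounded amount. Translating to $Q_R$ gives the lower bound.

\textit{Upper bound.} Take a positive vector $f=(f_h;h\in\Z_+)$ with
$\bar A^{\{1\}}(0)f\le f$. Let $G$ be the matrix of phase probabilities for the
first passage of $T^{\{1,2\}}$ one unit downward. Put $H_1(0)=f_0$ and
$H_1(h)=G^{h-1}f_1$ for $h\ge1$. Then $H_1\le f$, with equality at heights $0$
and $1$, and $H_1$ is harmonic at the other heights. Hence
$\bar A^{\{1\}}(0)H_1\le H_1$. The matrix $G$ is stochastic because the drift is
zero, and it has a positive column by Assumption \ref{as:irr}. After
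multiplication by a constant, we thus have $H_1(h)=1+O(e^{-\delta h})$. Define
$H_2$ symmetrically.

Let $H(x)=H_1(x_2)$ if $x_2\le x_1$, and $H(x)=H_2(x_1)$ otherwise. Then
$H\asymp1$, and $TH\le H$ except within a bounded distance of the diagonal.
There $H=1+O(e^{-\delta|x|})$, and the rows of $T$ are stochastic for large
$|x|$. So the conjugate of $T$ by $H$ equals $P+\eta P$, where $P$ is
substochastic and $\eta$ is multiplication by $Ce^{-\delta|x|}$.

The paths constructed above from a state $\mathsf y$ at level $y\in\N^2$ to the
level $(1,1)$ have $P$-probability at least $\br y^{-C}$. By Lemma
\ref{le:harnack}, the same holds for $y$ on the axes. These paths have
polynomial length. Cutting them at the last visit to $\mathsf y$ shows that the
chain $P$ reaches the level $(1,1)$ before returning to $\mathsf y$ with
probability at least $\br y^{-C}$. Hence the potential matrix $\Pi$ of $P$ on
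$V_R$ satisfies
$\Pi(\mathsf x,\mathsf y)\le\Pi(\mathsf y,\mathsf y)\le\br y^C$, uniformly in
$R\ge1$. For large $R$, the row sums of $\Pi\eta P$ are therefore at most $1/2$.
The conjugate of $\Phi^R$ equals $\sum_{l\ge0}(\Pi\eta P)^l\Pi$, and its entries
are at most $2\br y^C$.
\end{proof}

\subsection{Finiteness and two-point estimates}

\begin{theorem}\label{th:finite}
Under Assumption \ref{as:irr}, $\Phi^R$ is finite for some $R$ if and only if
\textup{(F)} holds.
\end{theorem}
\begin{proof}
Sufficiency follows from Lemma \ref{le:dominant} and Propositions
\ref{pr:dominant} and \ref{pr:degenerate}.

Let $\Phi^R$ be finite. Then $I_1$, $I_2$ and $\Gamma$ are nonempty by Lemma
\ref{le:I}. Suppose that $\Gamma$ has interior points and misses
$\{\theta_1<b_1,\theta_2>a_2\}$; the other set is treated symmetrically. By
Lemma \ref{le:u}(ii), the top point of $\Gamma$ has $\theta_1\ge b_1$ and the
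leftmost point has $\theta_2\le a_2$. Hence $b_1<\bar\theta_1$ and
$a_2>\underline\theta_2$. It follows that $k_1(1,s)\asymp e^{-b_1s}$ and
$k_2(t,1)\asymp e^{a_2t}$. For fixed $o\in Q_R$, \eqref{eq:cross} gives
\[
W_{(1,2)}(o,o)\ge c\sum_{s,t\ge1}\frac{st}{(s+t)^{5/2}}\,e^{-f(s,t)},\qquad
f(s,t)=b_1s+\sigma(-s,t)-a_2t.
\]
Separate $\Gamma$ by a line from the quadrant that it misses. This gives
$f(\tau,1-\tau)\le0$ for some $\tau\in[0,1]$. Since $f(1,0)$ and $f(0,1)$ are
positive, we may take $\tau\in(0,1)$ to be a minimum point. By Taylor's formula,
$f(s,t)\le C$ when $s+t=n$ is large and $|s-\tau n|\le\sqrt n$. Each large $n$
thus contributes at least $c$, and the series diverges. This contradicts Lemma
\ref{le:word}.
\end{proof}

\begin{remark}
Condition (F) does not involve the blocks $A^\emptyset_v$. Assume (F) and let
$R$ be large. Then $\hat\Phi$ itself is finite if and only if the finite matrix
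of first-return weights to $V_0\setminus V_R$, along paths in $V_0$, has
spectral radius less than one.
\end{remark}

\begin{theorem}\label{th:sharp}
Under Assumption \ref{as:irr}, suppose that $\Gamma$ has interior points and
that $\Phi^R$ is finite. Then there is a constant $C$ such that
\[
C^{-1}\Psi(x,y)\le[\Phi^R_{x,y}]_{j,j'}\le C\,\Psi(x,y),\qquad
x,y\in V_R,\ j,j'\in S_0.
\]
\end{theorem}
\begin{proof}
Condition (F) holds by Theorem \ref{th:finite}. We may take $R$ large and
$x,y\in Q_R$. Lemma \ref{le:word} gives the lower bound. It also bounds the
paths whose word has length at most three. It remains to bound the paths with
longer words.

For such a path, let $s_ie_i$ and $s_i'e_i$ be its first and last levels on axis
$i$. Suppose that axis $i$ is dominant. Cut the path at these two visits and use
Proposition \ref{pr:dominant}. The paths with $s_i\le s_i'$ then have weight at
most
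\[
C\,\bigl[(\varphi+\varphi k_{i'}\varphi)\,k_i\,
(\varphi+\varphi k_{i'}\varphi)\bigr](x,y)\le C\Psi(x,y).
\]
If axis $i$ is dominant for $T^\top$, the same bound holds for the paths with
$s_i\ge s_i'$. So the proof is complete if some axis is dominant for both $T$
and $T^\top$. By (F), axis $i$ has this property whenever $a_i=b_i$.

By Lemma \ref{le:dominant} and symmetry, we may therefore assume that
$a_1<b_1$, $a_2<b_2$, axis $1$ is dominant for $T$, and axis $2$ is dominant for
$T^\top$. The paths not yet bounded have words of length at least four and
satisfy
\begin{equation}\label{eq:interlace}
s_1>s_1',\qquad s_2<s_2'.
\end{equation}

We first show that long loops have small weight. The inequalities in (F) are
strict. They remain true for suitable interior points of $\Gamma$, with $a_i$
and $b_i$ replaced by nearby points of $(a_i,b_i)$. By Lemma \ref{le:u}(i) and
(iii), (F) therefore holds for $e^\lambda T$ with some $\lambda>0$. By Theorem
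\ref{th:finite}, $e^\lambda T$ has a finite potential matrix on some $V_{R_0}$.
Loops can be concatenated, so the loops of length $m$ in $V_{R_0}$ at any given
state have $T$-weight at most $e^{-\lambda m}$. Let $R\ge R_0$. By Lemma
\ref{le:harnack}, the paths of length $m$ in $V_R$ between two given levels at
sup-distance at most $1$ have weight at most $Ce^{-\lambda m}$. In particular,
$\Phi^R_{z,z}\le C$. These constants do not depend on $R$.

Now take one of the remaining paths. Its section between the first visits to the
two axes joins $s_1e_1$ and $s_2e_2$. Its section between the last visits joins
$s_1'e_1$ and $s_2'e_2$. Draw both sections as polygonal curves in $\R_+^2$. By
\eqref{eq:interlace}, their end points alternate along the boundary of the
quadrant, so the curves intersect. Hence the first section contains a level $z$,
and the second a level $z'$, with $|z-z'|_\infty\le1$.

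The first section ends at the start of the second letter of the word. The second
section begins at the end of the last letter but one. As the word has at least
four letters, the part of the path from $z$ to $z'$ visits both axes. It
therefore has at least $|z|_\infty$ steps. By Lemma \ref{le:harnack} and
\eqref{eq:triangle}, the remaining paths have weight at most
\[
C\sum_{z\in V_R}e^{-\lambda|z|_\infty}\,\Phi^R_{x,z}\Phi^R_{z,y}
\le C\Bigl(\sum_{z\in V_R}e^{-\lambda|z|_\infty}\Bigr)\Phi^R_{x,y},
\]
with $C$ independent of $R$. For large $R$ this is at most
$\frac12\Phi^R_{x,y}$. Since $\Phi^R$ is finite, the upper bound follows.
\end{proof}

\begin{theorem}\label{th:log}
Under Assumption \ref{as:irr}, if $\Phi^R$ is finite, then \eqref{eq:log} holds.
\end{theorem}
\begin{proof}
In the degenerate case $D(x,y)=\theta^0\cdot(y-x)$, and Proposition
\ref{pr:degenerate} applies. Assume the nondegenerate case and put
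$n=2+|x|+|y|$. For a word $\bi$ of length $N\in\{1,2,3\}$ and
$\mathbf t=(t_1,t_1',\dots,t_N,t_N')\in\R_+^{2N}$, define
\[
J_{\bi}(\mathbf t)=\sigma(t_1e_{i_1}-x)+\sum_{l=1}^N\sigma_{i_l}(t_l'-t_l)
+\sum_{l=1}^{N-1}\sigma(t_{l+1}e_{i_{l+1}}-t_l'e_{i_l})+\sigma(y-t_N'e_{i_N}).
\]
Then $W_{\bi}(x,y)$ is the sum over $\mathbf t\in\N^{2N}$ of
$e^{-J_{\bi}(\mathbf t)}$ times a factor between $(n+|\mathbf t|)^{-C}$ and
$(n+|\mathbf t|)^C$.

We may assume that axis $1$ is dominant. In \eqref{eq:q}, choose
$q_1\in I_1\cap(\theta_1,\theta_1')$; this is possible by Lemma \ref{le:u}(ii).
Then $\underline\theta_i<q_i<\bar\theta_i$ for $i=1,2$. The inequalities
$\sigma_i(m)\ge q_im$, $\sigma(-s,t)\ge-\theta_1s+\theta_2t$ and
$\sigma(s,-t)\ge\theta_1's-\theta_2't$ give
$J_{\bi}(\mathbf t)\ge\delta|\mathbf t|-Cn$. Moreover, $J_{\bi}(0)\le Cn$, and
$J_{\bi}$ is Lipschitz. So its minimum is attained with $|\mathbf t|\le Cn$, and
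\[
\log W_{\bi}(x,y)=-\min J_{\bi}+O(\log n).
\]
Put $J_\emptyset=\sigma(y-x)$, and let $J^*$ be the least of these minima over
the words of length at most three. By Theorem \ref{th:sharp}, it remains to show
that $J^*=D(x,y)$.

For the word $(i)$, the function $J_{(i)}(t,t')$ is the maximum over
$\theta,\theta'\in\Gamma$ and $p\in I_i$ of
\[
\theta'\cdot y-\theta\cdot x+(\theta_i-p)t+(p-\theta_i')t'.
\]
The minimax theorem gives $\min J_{(i)}=D_i(x,y)$. Subadditivity of $\sigma$
gives $\min J_{(i,i')}\le D_i(x,0)+D_{i'}(0,y)$. Thus $J^*\le D(x,y)$.

Conversely, take a shortest word that attains $J^*$. If $N\le1$, we are done, so
let $N\ge2$. No minimizer has $t_l=t_l'$ for any $l$. Otherwise we could delete
that letter by subadditivity of $\sigma$. If it is a middle letter, we could
then merge its neighbours, using $\sigma(me_i)\ge\sigma_i(m)$ and the
subadditivity of $\sigma_i$.

In a minimizer, multiply the pair $(t_l',t_{l+1})$ by $\tau\ge0$. The cost is
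piecewise affine in $\tau$, and its slope can change only where $t_l=t_l'$ or
$t_{l+1}=t_{l+1}'$. It is affine and minimal at $\tau=1$, hence constant near
$1$. It stays constant down to $\tau=0$, because otherwise we would reach a
minimizer of the excluded kind. So we may take $t_l'=t_{l+1}=0$ for each $l<N$.
If $N=3$, this gives $t_2=t_2'$, which is excluded. Hence $N=2$ and
$J^*\ge D_{i_1}(x,0)+D_{i_2}(0,y)\ge D(x,y)$.
\end{proof}

\section{Asymptotics of the occupation and hitting measures}\label{sec:measures}

\subsection{Asymptotic decay rates}

Suppose that $\hat\Phi$ is finite. Let $\nu(y)$ be one entry of
$\hat\Phi_{e_2,y}$. By Lemma \ref{le:harnack}, each row of $\hat\nu_y$ either
vanishes for all $y$ or is $\asymp\nu(y)$. It vanishes exactly when its phase
has no step from the level $0$ into $V_0$. We ignore such rows, and the
analogous columns of $\hat g$.

\begin{theorem}\label{th:rate}
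Under Assumption \ref{as:irr}, suppose that $\hat\Phi$ is finite. Then,
entry-wise and uniformly in $y\in V_0$,
\[
\log\hat\nu_y=-\xi_y+O(\log\br y),\qquad
\log\hat g_y=-\xi^{\top}_y+O(\log\br y),
\]
where
\begin{align*}
\xi_y&=\min_{i=1,2}\ \max\{\theta\cdot y;\ \theta\in\Gamma,\ \theta_i\le b_i\},\\
\xi^\top_y&=\min_{i=1,2}\ \max\{-\theta\cdot y;\ \theta\in\Gamma,\ \theta_i\ge a_i\}.
\end{align*}
In particular, the decay rates in a direction $\bc\in V_0$ are $\xi_{\bc}$ and
$\xi_{\bc}^\top$.
\end{theorem}
\begin{proof}
The function $D$ is Lipschitz. By \eqref{eq:Di} and \eqref{eq:D},
$D(0,y)=\xi_y$ and $D(y,0)=\xi_y^\top$. Apply Theorem \ref{th:log}.
\end{proof}

\begin{remark}
The regions $\Gamma^{\{1,2\}}$ and $\Gamma_0^{\{i\}}$ of \cite{Oz25} are the
interiors of $\Gamma$ and $I_i$. Assumption 4.1 there asks for an interior point
$\theta$ of $\Gamma$ in $(a_1,b_1)\times(a_2,b_2)$. Such a point satisfies
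$\theta_i<\xi_{e_i}$ for $i=1,2$. By Theorem \ref{th:rate}, it lies in the
convergence domains of $\hat\nu$ along both axes. Thus Assumption 4.2 of
\cite{Oz25} follows from the other assumptions of that paper.
\end{remark}

\begin{remark}\label{re:example}
Assumption 4.1 of \cite{Oz25} fails if $\Gamma$, $I_1$ or $I_2$ is a point. It
also fails on an open set of matrices with finite $\hat\Phi$. Take one phase.
From $\N^2$, give each of the steps $\pm e_1,\pm e_2$ the weight $1/8$. From
axis $i$, give the step $e_i$ the weight $4$ and the step $e_{i'}$ the weight
$1/8$. The function $f(x)=\min(5^{-x_1},5^{-x_2})$ satisfies $Tf\le0.925f$ on
$V_0$, so $\hat\Phi$ is finite. The matrix $\bar A^{\{i\}}(p)$ has the diagonal
entry $4e^p$, so $b_i\le-\log4$. If $\theta_1,\theta_2\le-\log4$, then
\[
\chi(\theta)=(\cosh\theta_1+\cosh\theta_2)/4\ge17/16.
\]
Hence Assumption 4.1 fails, and the optimization problem of \cite{Oz25} has no
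feasible point. These conclusions persist under small changes of all the
weights.
\end{remark}

\subsection{Asymptotic decay functions}

In the nondegenerate case, let
$\zeta_1=\max\{\theta_1;\theta\in\Gamma,\theta_2\le b_2\}$, so that
$\xi_{e_1}=\min(b_1,\zeta_1)$. Let $\theta^{\bc}$ be the point of
$\partial\Gamma$ with outer normal $\bc$.

\begin{theorem}\label{th:power}
Under Assumption \ref{as:irr}, suppose that $\Gamma$ has interior points and
that $\hat\Phi$ is finite. For each fixed $\bc\in V_0$, we have
$\hat\nu_{n\bc}\asymp n^\kappa e^{-n\xi_{\bc}}$, where $\kappa$ is as follows.
\begin{itemize}
\item[(i)] Let $\bc$ lie on axis $1$; axis $2$ is symmetric. If axis $1$ is
dominant in the sense of \eqref{eq:dominant}, then $\kappa=-\gamma_1^+$.
Otherwise $\zeta_1\le b_1$. In that case $\kappa=0$ if $\zeta_1<b_1$, and
$\kappa=1,\,0,\,-1/2$ for $\gamma_1^+=0,\,1/2,\,3/2$, respectively, if
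$\zeta_1=b_1$.
\item[(ii)] Let $\bc\in\N^2$. Then $\kappa=-1/2$ if $\theta_1^{\bc}<b_1$ and
$\theta_2^{\bc}<b_2$, and $\kappa=0$ otherwise.
\end{itemize}
The same holds for $\hat g_{n\bc}$, with $\Gamma$, $b_i$, $\gamma_i^+$ and
$\xi$ replaced by $-\Gamma$, $-a_i$, $\gamma_i^-$ and $\xi^\top$.
\end{theorem}
\begin{proof}
(i) If axis $1$ is dominant, Propositions \ref{pr:axis} and \ref{pr:dominant}
and Lemma \ref{le:box} give
$\nu(se_1)\asymp k_1(1,s)\asymp s^{-\gamma_1^+}e^{-b_1s}$.

Otherwise axis $2$ is dominant, and the rightmost point of $\Gamma$ has height
at least $b_2$. So $b_2<\bar\theta_2$ and $\nu(te_2)\asymp e^{-b_2t}$. The point
$\zeta=(\zeta_1,b_2)$ lies on $\partial\Gamma$ and has an outer normal
$(1,-\tau)$ with $\tau\ge0$. Here $\tau=0$ exactly when $\zeta_1=\bar\theta_1$.
We have $\zeta_1\le b_1$ because axis $1$ is not dominant, and $\zeta_1>a_1$ by
(F).

Cut the paths at their last visit to axis $2$ and at the next visit to axis $1$.
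As in Lemma \ref{le:word},
\[
\nu(se_1)\asymp\sum_{l\ge1}\rho(l)\,k_1(l,s),\qquad
\rho(l)=\sum_{t\ge1}e^{-b_2t}\varphi(te_2,le_1).
\]
For $v=(l,-t)$, \eqref{eq:normal} gives
$\sigma(v)-\zeta\cdot v\asymp(t-\tau l)^2/(l+t)$. By \eqref{eq:cross}, it
follows that $\rho(l)\asymp e^{-\zeta_1l}$ if $\tau>0$, and
$\rho(l)\asymp l^{-1/2}e^{-\zeta_1l}$ if $\tau=0$.

Since $\zeta_1>a_1$, the terms $l>s$ contribute at most $C\rho(s)$. If
$\zeta_1<b_1$, the terms $l\le s$ contribute $\asymp e^{-\zeta_1s}$. If
$\zeta_1=b_1<\bar\theta_1$, they contribute $\asymp se^{-b_1s}$. If
$\zeta_1=b_1=\bar\theta_1$, they contribute
$\asymp e^{-b_1s}\sum_{l\le s}l^{-1/2}\br{s-l}^{-\gamma_1^+}$. The last sum is
$\asymp1$ for $\gamma_1^+=1/2$ and $\asymp s^{-1/2}$ for $\gamma_1^+=3/2$.

(ii) Cutting at the last visit to an axis gives
$\nu(n\bc)\asymp\Sigma_1+\Sigma_2$, where
\[
\Sigma_i=\sum_{s\ge1}\nu(se_i)\,\varphi(se_i,n\bc),\qquad
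\varphi(se_i,n\bc)\asymp n(n+s)^{-3/2}e^{-\sigma(n\bc-se_i)}.
\]
Suppose that axis $1$ is dominant. If $\theta_1^{\bc}<b_1$, the bound
$\sigma(n\bc-se_1)\ge n\sigma(\bc)-\theta_1^{\bc}s$ and the term $s=1$ show that
$\Sigma_1\asymp n^{-1/2}e^{-n\sigma(\bc)}$.

If $\theta_1^{\bc}\ge b_1$, then $\gamma_1^+=0$. The highest point $\zeta'$ of
$\Gamma$ with first coordinate $b_1$ has an outer normal $\bc-\tau'e_1$ with
$\tau'\ge0$. By \eqref{eq:normal},
\[
b_1s+\sigma(n\bc-se_1)-n\zeta'\cdot\bc\asymp(s-\tau'n)^2/(n+s).
\]
Hence $\Sigma_1\asymp e^{-n\zeta'\cdot\bc}$, and
$\zeta'\cdot\bc=D_1(0,\bc)\le\sigma(\bc)$. This proves (ii) when both axes are
dominant.

Finally, suppose that axis $1$ is not dominant. Then $\theta_2^{\bc}>b_2$, and
the computation just made, for axis $2$, gives
$\Sigma_2\asymp e^{-n\zeta\cdot\bc}$. For every $\varepsilon>0$, the vector
$(-\varepsilon,1)$ points into $\Gamma$ at $\zeta$. So some $\theta\in\Gamma$
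has $\theta_1<\zeta_1$ and $\theta\cdot\bc>\zeta\cdot\bc$. By (i),
$\nu(se_1)\le Cse^{-\zeta_1s}$. Thus $\Sigma_1\le Ce^{-n\theta\cdot\bc}$, which
is negligible.

The assertion on $\hat g$ follows because $\hat g^\top$ is the occupation
measure of $T^\top$.
\end{proof}

\section{Concluding remark}\label{sec:end}

In the nondegenerate case, a finite potential matrix is determined up to a
constant factor by $\Gamma$, $I_1$, $I_2$ and the four exponents $\gamma_i^\pm$.
We have not proved that the ratios in Theorem \ref{th:power} converge. In the
degenerate case, we have not identified the polynomial factor in \eqref{eq:log}.
The proof of Theorem \ref{th:sharp} uses the fact that two planar curves with
alternating end points meet, so a three-dimensional version would need a
different argument.

\end{document}
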